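# Best possible myopic rules: Sharp global bounds for concave management problems with quadratic adjustment costs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We consider infinite horizon problems with any number of state variables, a concave rent, a quadratic cost of adjustment and no restriction on the rate of adjustment. Two rules that follow the current marginal rent are shown to be globally near optimal. For every positive discount rate, the first earns at least the share $\rho$ of the largest possible gain over standing still. Here $\rho$ is a universal constant with $0.9<\rho<1$, numerically $0.915$. The second is a stationary feedback in closed form, defined when the rent is bounded above. For every discount rate, zero included, its discounted shortfall from the highest rent is at most $\sqrt2$ times the least possible. As guarantees valid in all dimensions, neither constant can be improved by any deterministic strategy that knows only the highest rent and the rent near the states already visited. The results are applied to harvesting models.

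**Contents**

1. Introduction
2. The Problem. Gain and Loss
3. Bounds from the Curve of Steepest Ascent
4. Two Rules and Their Accuracy
5. The Limits of Local Information
6. Applications
7. Summary and Conclusions

## 1 Introduction

A simple feedback rule is useful in management only if one knows how much it can lose. Sandal and Berge [1] study this question by the principle of extension and the bounding functions of Krotov [2]. For one stock they shift the zero discount feedback to the discounted equilibrium and obtain, under concavity and sign assumptions, a relative error of order $\delta^2$ in the discount rate. With several stocks the zero discount feedback is itself the solution of a partial differential equation, so this construction has no closed form starting point.

We ask how well a rule can do, in any dimension and at any discount rate, when it uses only local information. We answer this exactly for a concave rent and a quadratic adjustment cost, with no restriction on the rate of adjustment. This is the quadratic case of the investment model of Lucas [3]. It includes the harvesting models of [1], and their versions with several symmetrically interacting stocks, when the cost coefficient is constant, the discount-adjusted rent is concave and the sign of the harvest is free. There are three main results.

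1. For $\delta>0$, one universal schedule of response to the marginal rent earns at least the share $\rho\approx0.915$ of the optimal gain (Theorem 4.2).
2. For $\delta\ge0$ and a rent bounded above, a closed form stationary feedback has at most $\sqrt2$ times the optimal loss (Theorem 4.3).
3. No deterministic local strategy has a better guarantee in all dimensions, in either sense (Theorem 5.3).

The constants involve no smoothness or curvature of the rent. Related results have a different character. Optimal paths are known to approach rescaled gradient flows as $\delta\to\infty$ [4]. The length of a gradient curve of a convex function admits no dimension-free bound in terms of the distance to the optimum [5]. For changing convex objectives and quadratic movement costs, the best competitive ratio diverges as the curvature tends to zero [6]. A guarantee of one half for myopic policies is known for a different class, the stochastic depletion problems [7].

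Two devices are borrowed. Comparing a gradient method with a moving path through their squared distance is standard in online optimization [8]. Hiding the coordinates of a piecewise linear function from an algorithm goes back to Nemirovsky and Yudin [9].

Sec. 2 states the problem, and Sec. 3 bounds its value by an integral along one curve. The two rules are treated in Sec. 4 and their optimality in Sec. 5. Sec. 6 contains applications and Sec. 7 a summary.

## 2 The Problem. Gain and Loss

The state belongs to a real Hilbert space $\mathcal H$, for instance $\mathbb R^n$. The rent $G:\mathcal H\to[-\infty,\infty)$ is concave and upper semicontinuous. The value $-\infty$ allows for convex restrictions on the state.

Where $G$ has a supergradient, $F(x)$ denotes the one of least norm. Thus $F=\nabla G$ when $G$ is differentiable, and always

$$G(y)\le G(x)+\langle F(x),y-x\rangle .\tag{1}$$

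We assume that $F$ is defined at the initial state $x_0$, and normalize $G(x_0)=0$. We write $G^*=\sup G$.

**Definition 2.1 Admissible processes:** *The set $D$ consists of the locally absolutely continuous paths $y:[0,\infty)\to\mathcal H$ with $y(0)=x_0$ and locally square integrable derivative.*

**Definition 2.2 Gain and loss:** *For $\delta>0$ the gain of $y\in D$ is*

$$J(y)=\limsup_{T\to\infty}\int_0^Te^{-\delta t}\Big(G(y)-\tfrac12|\dot y|^2\Big)dt .$$

*For $\delta\ge0$ and $G^*<\infty$ its loss is*

$$I(y)=\int_0^\infty e^{-\delta t}\Big(G^*-G(y)+\tfrac12|\dot y|^2\Big)dt .$$

*We put $J^*=\sup_DJ$ and $I^*=\inf_DI$.*

When both are defined, $I=G^*/\delta-J$. They rank processes in the same way but give different relative errors. The gain is measured from standing still, and the loss from the highest rent, as in Ramsey [10]. Every statement about $J$ below assumes $\delta>0$, and every statement about $I$ assumes $G^*<\infty$.

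The substitution $t\to\delta t$, $G\to G/\delta^2$ reduces any $\delta>0$ to $\delta=1$ and preserves ratios of gains.

## 3 Bounds from the Curve of Steepest Ascent

### 3.1 Preliminary considerations

We use the following classical facts [11, Theorems 3.1 and 3.2]. There is a unique Lipschitz curve $\xi:[0,\infty)\to\mathcal H$ with $\xi(0)=x_0$ whose derivative is almost everywhere a supergradient of $G$. Its right derivative is $F(\xi(s))$ for every $s$. Moreover,

$$h(s)\stackrel{def}{=}|F(\xi(s))|^2\ \text{ is nonincreasing},\qquad G(\xi(s))=\int_0^sh .$$

By Eq. (1), $\frac{d}{ds}\frac12|\xi-y|^2\le G(\xi)-G(y)$ for each fixed $y$. Hence $G(\xi(s))\to G^*$. When $G^*$ is finite we put

$$f(s)=G^*-G(\xi(s))=\int_s^\infty h .$$

**Definition 3.1 Schedule:** *A schedule is a continuous function $a$ on $[0,\infty)$ that is positive for $t>0$, has infinite integral, and is bounded if $\delta>0$. It generates the process*

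$$\dot x=a(t)F(x),\quad\text{that is}\quad x(t)=\xi(s(t)),\quad s(t)=\int_0^ta .$$

Let

$$b(t)=\int_0^te^{-\delta\tau}d\tau,\qquad K(t)=e^{\delta t}b(t)=\int_0^te^{\delta\tau}d\tau .$$

Regarding $t$ as a function of $s$, Fubini's theorem gives for any schedule

$$J(x)=\int_0^\infty h\,e^{-\delta t}\Big(\frac1\delta-\frac a2\Big)ds,\qquad I(x)=\int_0^\infty h\,\Big(b(t)+e^{-\delta t}\frac a2\Big)ds .\tag{2}$$

The terms containing $a/2$ are the adjustment cost.

The function $b$ is itself a schedule. We call the process it generates the *reference process* and denote it by $z$. Let $\beta(s)$ be the value of $b$ when this process has reached the parameter $s$. Since $ds=b\,dt$ and $db=(1-\delta b)dt$,

$$\int_0^{\beta(s)}\frac{r\,dr}{1-\delta r}=s .\tag{3}$$

In particular $\beta(s)\le\sqrt{2s}$, with equality for $\delta=0$.

### 3.2 A bounding function

No process earns more, net of adjustment costs, than the reference process earns before such costs.

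**Proposition 3.1 Global bound** *For every $y\in D$ and $T>0$,*

$$\int_0^Te^{-\delta t}\Big(G(y)-\tfrac12|\dot y|^2\Big)dt\le\int_0^Te^{-\delta t}G(z)\,dt .\tag{4}$$

*Consequently*

$$J^*\le J^+\stackrel{def}{=}\int_0^\infty h\Big(\frac1\delta-\beta\Big)ds,\qquad I^*\ge I^-\stackrel{def}{=}\int_0^\infty h\beta\,ds .\tag{5}$$

**Proof:** Take the bounding function

$$\phi(t,y)=\frac{|y-z(t)|^2}{2K(t)},$$

and put $r=y-z$. We have $\dot z=bF(z)$, $1/K=e^{-\delta t}/b$ and $\dot K/K^2=e^{-\delta t}/b^2$. Along $y$ this gives

$$e^{\delta t}\frac{d\phi}{dt}=\tfrac12|\dot y|^2-\tfrac12\Big|\dot y-\frac rb\Big|^2-\langle F(z),r\rangle .\tag{6}$$

Therefore

$$G(y)-\tfrac12|\dot y|^2+e^{\delta t}\frac{d\phi}{dt}=G(z)-\Big\{G(z)+\langle F(z),r\rangle-G(y)\Big\}-\tfrac12\Big|\dot y-\frac rb\Big|^2 .\tag{7}$$

The expression in braces is nonnegative by Eq. (1). We have $\phi\ge0$ at $t=T$. Also $\phi\to0$ as $t\to0$, because $|r|^2\le t\int_0^t|\dot r|^2$ and $K\ge t$. Multiplication by $e^{-\delta t}$ and integration give Eq. (4).

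Letting $T\to\infty$, and using Eq. (2) for the schedule $b$ without its adjustment cost, we obtain Eq. (5).

Q.E.D.

Both the value of a schedule and the bound on the optimum are now linear in the single function $h$.

## 4 Two Rules and Their Accuracy

### 4.1 A universal schedule

We look for a schedule whose weight in Eq. (2) is a constant multiple of the weight in $J^+$. This leads to an equation that contains no data from the problem:

$$\zeta(1-\alpha)\,\alpha'=(1+\alpha)(\zeta-\alpha),\qquad\alpha(0)=0 .\tag{8}$$

**Proposition 4.1 The constant $\rho$** *Eq. (8) has a unique solution analytic at $0$. It extends to an increasing function on $[0,1]$ with $0<\alpha(\zeta)<\zeta$ for $0<\zeta\le1$. On this interval $\alpha=\sum c_k\zeta^k$, where*

$$c_1=\tfrac12,\qquad(k+1)c_k=c_{k-1}+\Big(\frac k2-1\Big)\sum_{i=1}^{k-1}c_ic_{k-i}\quad(k\ge2).$$

*The number*

$$\rho\stackrel{def}{=}\frac{1+\alpha(1)}2=\frac12\Big(1+\sum_{k\ge1}c_k\Big)$$

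*satisfies $0.9<\rho<1$.*

**Proof:** The theorem of Briot and Bouquet [12] states that $\zeta\alpha'=Q(\zeta,\alpha)$ has a unique analytic solution vanishing at $0$ if $Q$ is analytic, $Q(0,0)=0$, and $Q_\alpha(0,0)$ is not a positive integer. Here $Q_\alpha(0,0)=-1$. Comparing coefficients gives the recursion.

The solution starts in the wedge $0<\alpha<\zeta$, where it increases. It cannot reach the side $\alpha=\zeta$ for $\zeta<1$, since its slope there would be zero. Thus it continues analytically along $[0,1)$ and has a limit $\alpha(1)\le1$.

Put $a_*(\beta)=1-\alpha(1-\beta)$. For $0<\beta<1$ we have $a_*>\beta$ and

$$a_*'=\frac{(2-a_*)(a_*-\beta)}{a_*(1-\beta)} .\tag{9}$$

Suppose $a_*(0)=0$, and let $v=a_*/\beta$. For $\beta\le1/3$, Eq. (9) gives $a_*'\le3(1-1/v)$, and so $v\le3$. On the other hand,

$$\beta v'\le3-\frac3v-v\le3-2\sqrt3<0,$$

which forces $v\to\infty$ as $\beta\to0$. This contradiction proves $\alpha(1)<1$.

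All $c_k$ are positive. By Pringsheim's theorem, such a series is singular at the positive endpoint of its interval of convergence. Its radius is therefore at least one, and $\alpha(1)=\sum c_k$ by monotone convergence.

The first five coefficients are $\frac12,\frac16,\frac1{16},\frac{11}{360},\frac{31}{1728}$. The next three exceed $0.0117$, $0.0081$ and $0.0059$. The sum of these eight exceeds $0.8$.

Q.E.D.

Numerical integration of Eq. (9) gives $\rho\approx0.915$. No proof uses this value.

**Definition 4.1 The universal schedule:** *The function $A$ is given parametrically by*

$$A=a_*(\beta),\qquad t=\int_0^\beta\frac{r\,dr}{a_*(r)(1-r)},\qquad0\le\beta<1 .$$

*It increases from $2(1-\rho)$ at $t=0$ to $1$ as $t\to\infty$.*

**Theorem 4.2 Share of the gain** *For every problem of Sec. 2 with $\delta>0$, the process generated by*

$$\dot x=\frac{A(\delta t)}{\delta}\,F(x)\tag{10}$$

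*satisfies $J(x)=\rho J^+\ge\rho J^*$.*

**Proof:** Let $\delta=1$. Along the schedule, $ds=A\,dt=\beta\,d\beta/(1-\beta)$. So the parameter in Definition 4.1 is the $\beta(s)$ of Eq. (3). By Eq. (9),

$$\frac d{d\beta}\log\frac{e^{-t}(1-a_*/2)}{1-\beta}=-\frac{\beta}{a_*(1-\beta)}-\frac{a_*'}{2-a_*}+\frac1{1-\beta}=0 .$$

The quotient equals $\rho$ at $\beta=0$. Hence

$$e^{-t}\Big(1-\frac A2\Big)=\rho\,(1-\beta),\tag{11}$$

and the result follows from Eqs. (2) and (5).

Q.E.D.

**Comment:** The stationary rule $\dot x=F(x)/(2\delta)$ already earns at least $\frac34J^*$. For $\delta=1$ its gain is $\frac34\int he^{-2s}ds$. Eq. (3) gives $2s=2\sum_{k\ge2}\beta^k/k\ge-\log(1-\beta^2)$, so that

$$\int_0^Re^{-2s}ds\ge\tfrac12\beta(R)^2=\int_0^R(1-\beta)\,ds\quad\text{for all }R .$$

Since $h$ is nonnegative and nonincreasing, $\int he^{-2s}ds\ge J^+$.

### 4.2 A stationary feedback

In one dimension and without discounting, the optimal speed is $\sqrt{2(G^*-G)}$. This is Ramsey's rule [10], and it is the starting point in [1]. We use this speed in the direction of steepest ascent and cap it:

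$$\dot x=\min\Big\{\sqrt{2\,(G^*-G(x))},\ \frac{2|F(x)|}{\delta}\Big\}\frac{F(x)}{|F(x)|} .\tag{12}$$

For $\delta=0$ the cap is absent. The process follows $\xi$ with

$$\dot s=a(s)=\min\Big\{\sqrt{2f/h},\ 2/\delta\Big\}.$$

This is well defined by $t=\int ds/a$ as long as $h>0$. If the process exhausts the curve in finite time, it has reached a maximizer of $G$ and rests there.

**Theorem 4.3 Bound on the loss** *For every problem of Sec. 2 with $\delta\ge0$ and $G^*<\infty$, the feedback (12) satisfies $I(x)\le\sqrt2\,I^-\le\sqrt2\,I^*$.*

**Proof:** We first observe that

$$a(s)\ \text{ minimizes }\ \frac f\sigma+\frac{\sigma h}2\ \text{ over }\ 0<\sigma\le\frac2\delta .\tag{13}$$

For $\delta=0$ the loss is the integral of this expression with respect to $s$. It is therefore at most the loss of the schedule $2t$. The weight of that schedule in Eq. (2) is $2t=2\sqrt s=\sqrt2\,\beta$, which settles this case.

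Now let $\delta>0$. We compare with an auxiliary schedule, evaluated at a lower discount rate:

$$\delta'=\tfrac34\delta,\qquad q=e^{-\delta't},\qquad\sigma=\frac{1-q^2}{\delta'}<\frac2\delta .$$

Let $U(s)$ be its remaining loss at the rate $\delta'$ when it has reached $s$, discounted to that moment.

*Step 1: $U(0)\le\sqrt2\,I^-$.* By Eq. (2), $U(0)=\int hw\,ds$, where $\delta'w=1-(q+q^3)/2$. Differentiation gives

$$w\frac{dw}{ds}=\frac{(2+q+q^2)(q+3q^3)}{4(1+q)}\le q+q^3=2-2\delta'w\le2-\sqrt2\,\delta w .$$

The first inequality holds because

$$4(1+q)(1+q^2)-(2+q+q^2)(1+3q^2)=(1-q)(2+5q+2q^2+3q^3)\ge0 .$$

Thus $\omega=w/\sqrt2$ satisfies $\omega(0)=0$, $\delta\omega<1$ and $\omega\omega'/(1-\delta\omega)\le1$. Eq. (3) gives $\omega\le\beta$, as required.

*Step 2: $I(x)\le U(0)$.* Almost everywhere,

$$-U'=\frac{f-\delta'U}{\sigma}+\frac{\sigma h}2 .$$

For every number $V\in[0,f/\delta]$ we claim that

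$$\frac{f-\delta V}a+\frac{ah}2\le\frac{f-\delta'V}\sigma+\frac{\sigma h}2 .\tag{14}$$

Both sides are affine in $V$, so it suffices to check the endpoints. At $V=0$ this is Eq. (13). At $V=f/\delta$ it follows from

$$\frac{ah}2\le\sqrt{\frac{fh}2}\le\frac f{4\sigma}+\frac{\sigma h}2 .$$

Put $Z=\min\{U,f/\delta\}\ge0$. Then almost everywhere on the set where $h>0$,

$$\frac{f-\delta Z}a+\frac{ah}2\le-Z' .$$

Where $Z=U$ this is Eq. (14). Where $Z=f/\delta$ it reads $ah/2\le h/\delta$, which holds by the cap. Along the process we therefore have

$$\frac d{dt}\big(e^{-\delta t}Z\big)\le-e^{-\delta t}\Big(f+\tfrac12a^2h\Big).$$

Integration gives $I(x)\le Z(0)\le U(0)$.

Q.E.D.

## 5 The Limits of Local Information

### 5.1 Problems for which the bounds are exact

**Definition 5.1 Staircase:** *Let $\kappa>0$ and $0=m_1\le\dots\le m_N<G^*<\infty$, and let $j_1,\dots,j_N$ be distinct coordinates of $\mathbb R^n$. The corresponding staircase is the problem with $x_0=0$ and*

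$$G(x)=\min\{G^*,\ m_1+\kappa x_{j_1},\dots,\ m_N+\kappa x_{j_N}\}.$$

Let $k(\lambda)$ be the number of indices with $m_i\le\lambda$. When the curve $\xi$ has reached the level $G=\lambda<G^*$, we have

$$\xi_{j_i}=\frac{(\lambda-m_i)_+}{\kappa},\qquad F=\frac\kappa k\sum_{i\le k}e_{j_i},\qquad h=\frac{\kappa^2}k .$$

The curve stops at the level $G^*$. Its parameter and its length at the level $\lambda$ are

$$s(\lambda)=\frac1{\kappa^2}\int_0^\lambda k,\qquad\ell(\lambda)=\frac1\kappa\int_0^\lambda\sqrt k .\tag{15}$$

Let $\Psi$ be the inverse of $\ell$, continued by the constant $G^*$. It is nondecreasing and has Lipschitz constant $\kappa$.

**Proposition 5.1 Exactness** *For every staircase, $J^*=J^+$ and $I^*=I^-$.*

**Proof:** The formula for $F$ shows that $\langle F(\xi(s)),F(\xi(s'))\rangle=h(s')$ for $s'\ge s$. Integration gives

$$G(z(\tau))=G(z(t))+\langle F(z(t)),z(\tau)-z(t)\rangle,\qquad\tau\ge t .\tag{16}$$

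Let $y(t)$ be the following average of the future of the reference process:

$$y(t)=K(t)\int_t^\infty z(\tau)\frac{\dot K(\tau)}{K(\tau)^2}\,d\tau=z(t)+K(t)\int_t^\infty e^{-\delta\tau}F(z(\tau))\,d\tau .$$

The function $F(z)$ is bounded and eventually zero. Hence $y\in D$, and $y=z$ for large $t$. Differentiation gives $\dot y=(y-z)/b$.

By Jensen's inequality and Eq. (16), $G(y)\ge G(z)+\langle F(z),y-z\rangle$. So both subtracted terms in Eq. (7) vanish, and Eq. (4) is an equality for all large $T$.

Q.E.D.

This optimal process builds up each coordinate before it begins to limit the rent. We show next that a local strategy cannot imitate it.

### 5.2 Local strategies

**Definition 5.2 Local strategy:** *Fix $\delta$ and $x_0=0$. A local strategy assigns a process $y_G\in D$ to each finite concave $G$ on each $\mathbb R^n$ with $G(0)=0$ and $G^*<\infty$, subject to the following condition. If $G$ and $\tilde G$ have the same supremum and agree on a neighbourhood of $y_G([0,T])$, then $y_{\tilde G}=y_G$ on $[0,T]$.*

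Such a strategy is deterministic. It may use time, memory, derivatives of any order and exploratory movements. The rules (10) and (12) are local, by the uniqueness of $\xi$.

**Proposition 5.2 Reduction to one dimension** *Fix $\kappa$, $m_1,\dots,m_N$, $G^*$ and $T$. Suppose that a local strategy satisfies $\int_0^T|\dot y_G|^2dt\le E$ on all staircases with data $\kappa,m_1,\dots,m_i,G^*$, $i\le N$, with $E$ independent of the dimension and the coordinates. Then for each $\epsilon>0$ there is a staircase with all $N$ levels on which $y=y_G$ satisfies*

$$G(y(t))\le\Psi(L(t))+\epsilon\quad(0\le t\le T),\qquad L(t)=\int_0^t|\dot y| .\tag{17}$$

**Proof:** Let $\eta>0$ and $n>N+N\kappa^2TE/\eta^2$. Let $G_i$ be the staircase made from $G^*$ and the first $i$ pieces, and put $y^i=y_{G_i}$.

Take $j_1=1$. Given $j_1,\dots,j_i$, choose a new coordinate $j_{i+1}$ in which all of $y^1,\dots,y^i$ stay within $\eta/\kappa$ of zero on $[0,T]$. This is possible, since each of these paths satisfies $\sum_j\max_{t\le T}|y_j(t)|^2\le TE$. Put $G=G_N$ and $y=y^N$.

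Let $t_i$ be the first time in $[0,T]$ at which $G(y)\ge m_i-2\eta$. Whenever it exists, we claim that

$$\kappa|y_{j_i}(t_i)|\le\eta .\tag{18}$$

If $m_i\le2\eta$, then $t_i=0$ and the claim is clear. Otherwise follow $y^{i-1}$ until $G_{i-1}(y^{i-1})$ first reaches $m_i-2\eta$, or until $T$. Along this arc every piece with index at least $i$ has value at least $m_i-\eta$. Hence $G=G_{i-1}$ near the arc, and locality gives $y=y^{i-1}$ along it. Eq. (18) follows from the choice of $j_i$.

Fix $t\le T$. We may assume that $\lambda=G(y(t))\ge0$. Let $k=k(\lambda)$, so that $0=t_1\le\dots\le t_k\le t$. For this calculation put $\lambda_i=m_i$ for $i\le k$, $\lambda_{k+1}=\lambda$ and $t_{k+1}=t$. Define

$$p_i=y(t_i)-\xi(s(\lambda_i)),\qquad v_i=\frac{e_{j_1}+\dots+e_{j_i}}{\sqrt i} .$$

The $v_i$ are unit vectors and $p_1=0$. Summation by parts gives

$$L(t)\ge\sum_{i=1}^k\langle v_i,y(t_{i+1})-y(t_i)\rangle=\ell(\lambda)+\langle v_k,p_{k+1}\rangle+\sum_{i=2}^k\langle v_{i-1}-v_i,p_i\rangle .$$

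Since $G(y(t_i))\ge\lambda_i-2\eta$, the coordinates $j_l$ of $p_i$ with $l\le\min(i,k)$ are at least $-2\eta/\kappa$. The only negative entry of $v_{i-1}-v_i$ is in the coordinate $j_i$. In that coordinate $p_i$ is at most $\eta/\kappa$ in absolute value, by Eq. (18).

Thus $L(t)\ge\ell(\lambda)-C_N\eta/\kappa$, where $C_N$ depends only on $N$. It follows that $\lambda\le\Psi(L(t))+C_N\eta$, and we choose $\eta$ small.

Q.E.D.

### 5.3 Optimality of the two constants

**Theorem 5.3 Best possible guarantees**

1. *Let $\delta>0$. If a local strategy satisfies $J(y_G)\ge\rho'J^*$ for all staircases in all dimensions, then $\rho'\le\rho$.*
2. *Let $\delta\ge0$. If a local strategy satisfies $I(y_G)\le CI^*$ for all staircases in all dimensions, then $C\ge\sqrt2$.*

**Proof:** *Part 1.* Let $\delta=1$ and $\rho'>0$. We first construct a scalar problem in which the schedule $A$ is optimal. Put

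$$p(t)=\exp\int_0^t\Big(1-\frac1A\Big),\qquad\bar L(t)=\int_0^tp .$$

We have $0\le1-A\le1-\beta$, which is integrable in $t$ by Eq. (11). So $p$ decreases to a positive limit, and $\bar L\to\infty$. Define $\bar\Psi$ by

$$\bar\Psi(0)=0,\qquad\bar\Psi'(\bar L(t))=p(t)/A(t),$$

and continue it linearly to the left. Its slope is nonincreasing and lies between positive constants.

In the scalar problem with rent $\bar\Psi$, the schedule $A$ generates $\bar L$. Theorem 4.2 gives $J(\bar L)=\rho\bar J^+$, where $\bar J^+\in(0,\infty)$ is the bound (5) for this problem.

By construction, $\frac d{dt}(e^{-t}p)=-e^{-t}\bar\Psi'(\bar L)$. For any admissible $L$ that is eventually constant, concavity therefore gives

$$J(L)-\rho\bar J^+\le\int_0^\infty e^{-t}\Big[\bar\Psi'(\bar L)(L-\bar L)-p\,(\dot L-p)\Big]dt=-\Big[e^{-t}p\,(L-\bar L)\Big]_0^\infty=0 .\tag{19}$$

Next we approximate by staircases. Let $H(\lambda)$ be the squared slope of $\bar\Psi$ at the level $\lambda$. For given $\kappa$, choose the levels so that

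$$G^*=\kappa,\qquad k(\lambda)=\lfloor\kappa^2/H(\lambda)\rfloor+1\quad(0\le\lambda<\kappa).$$

By Eq. (15), $\Psi\le\bar\Psi$ on $[0,\infty)$. As $\kappa\to\infty$, the function $s(\lambda)$ tends to $\int_0^\lambda1/H$, the corresponding parameter for $\bar\Psi$. The bound (5) for the staircase is

$$J^+_\kappa=\int_0^{\kappa}\big(1-\beta(s(\lambda))\big)d\lambda .$$

Fatou's lemma gives $\liminf J_\kappa^+\ge\bar J^+$.

The strategy has nonnegative gain on every staircase, so $\int_0^\infty e^{-t}|\dot y_G|^2dt\le2G^*$. Hence Proposition 5.2 applies. Keep $L$ constant after $T$, and note that $\dot L=|\dot y|$ before $T$. Proposition 5.1 and Eqs. (17) and (19) give

$$\rho'J_\kappa^+\le J(y_G)\le\rho\bar J^++\epsilon+\kappa e^{-T} .$$

Let $\epsilon\to0$ and $T\to\infty$, and then $\kappa\to\infty$. We obtain $\rho'\le\rho$.

*Part 2.* Take $G^*=1$ and $m_i=1-i^{-1/3}$. In terms of $f=1-\lambda$,

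$$k=\min\{N,\lfloor f^{-3}\rfloor\},\qquad2\kappa^2s\le\min\{f^{-2},3N^{2/3}\}.$$

By Proposition 5.1 and $\beta\le\sqrt{2s}$,

$$I^*=\int_0^1\beta\,df\le\frac1\kappa\Big(\tfrac13\log N+\sqrt3\Big).\tag{20}$$

Using $\sqrt k\ge f^{-3/2}-1$ for $f\ge N^{-1/3}$, we also have

$$\Lambda_N\stackrel{def}{=}\int_0^1\sqrt{2fk}\,df\ge\sqrt2\Big(\tfrac13\log N-1\Big).\tag{21}$$

The optimal loss of a staircase is finite and independent of the dimension and the coordinates. The assumed guarantee therefore supplies the bound $E$ in Proposition 5.2. With $L$ from that proposition, put

$$Y=\int_0^T\Big(1-\Psi(L)+\tfrac12\dot L^2\Big)dt,\qquad f_T=1-\Psi(L(T)).$$

Then $Y\ge Tf_T$. The arithmetic-geometric mean inequality and Eq. (15) also give

$$Y\ge\frac1\kappa\int_{f_T}^1\sqrt{2fk}\,df\ge\frac{\Lambda_N-\sqrt{2N}f_T}\kappa .$$

Combining these two estimates with Eq. (17), we find

$$CI^*\ge I(y_G)\ge e^{-\delta T}\Big(\frac{\Lambda_N}{\kappa+\sqrt{2N}/T}-\epsilon T\Big).$$

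Take $T=\kappa^{-1/2}$, let $\epsilon\to0$, multiply by $\kappa$ and let $\kappa\to\infty$. By Eqs. (20) and (21),

$$C\Big(\tfrac13\log N+\sqrt3\Big)\ge\sqrt2\Big(\tfrac13\log N-1\Big).$$

Letting $N\to\infty$ gives $C\ge\sqrt2$.

Q.E.D.

## 6 Applications

### 6.1 Harvesting several stocks

Consider the model of [1] with $n$ stocks and an additional stock benefit $B$:

$$\dot x=g(x)-u,\qquad\Pi(x,u)=B(x)+\gamma(x)\cdot u-u\cdot\Gamma u .$$

The matrix $\Gamma$ is constant, symmetric and positive definite. The stocks are confined to a compact convex set $X$, near which the data are smooth. With $S=\Pi(x,g(x))$ and $\mu=\gamma-2\Gamma g$, we have

$$\Pi=S(x)-\mu(x)\cdot\dot x-\dot x\cdot\Gamma\dot x .$$

Suppose that the interaction is *symmetric*, meaning that $\mu=\nabla M$ for some function $M$. For one stock this always holds. Suppose also that $\tilde S=S-\delta M$ is concave on $X$.

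Take $\langle v,w\rangle=2v\cdot\Gamma w$, and let $G=\tilde S-\tilde S(x_0)$ on $X$ and $G=-\infty$ outside. For $\delta>0$, integration by parts shows that the present value of $\Pi$ is $S(x_0)/\delta+J$. Thus $J$ is the gain over harvesting the natural growth at $x_0$ forever.

In the interior of $X$, the rule (10) becomes

$$u=g(x)-\frac{A(\delta t)}{2\delta}\,\Gamma^{-1}\big(\nabla S(x)-\delta\mu(x)\big).\tag{22}$$

On the boundary, $\dot x$ is projected onto the tangent cone. By Theorem 4.2 this rule earns at least the share $\rho$ of the attainable gain from every initial state.

We have not imposed $u\ge0$. The bounds (5) remain valid under that restriction, since it only removes processes. The guarantees carry over whenever the process generated by the rule satisfies it.

### 6.2 An example

For one stock, let $x^{**}$ maximize $\tilde S$. The feedback (12) is

$$u=g(x)+\operatorname{sgn}(x-x^{**})\min\Bigg\{\sqrt{\frac{\tilde S(x^{**})-\tilde S(x)}\Gamma},\ \frac{|\tilde S'(x)|}{\delta\Gamma}\Bigg\}.$$

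For $\delta=0$ this is the function $u_0$ in Eq. (83) of [1].

The example in [1] has $g=x(1-x)$, $\gamma=1-0.2/x$, $\Gamma=0.1$ and $B=0$. On $X=[0.2,1]$,

$$S''=-2-0.1(2-12x+12x^2)\le-1.9,\qquad\mu'=\frac{0.2}{x^2}-0.2(1-2x)\ge0 .$$

So $\tilde S$ is concave at every discount rate, and both theorems apply. If $x_0\ge x^{**}$, neither rule lets the stock rise. Then $u\ge g\ge0$, and the guarantees also hold with the sign restriction.

### 6.3 State dependent costs and asymmetric interaction

A matrix $\Gamma(x)$ that depends on the state defines a Riemannian metric.

**Proposition 6.1** *Proposition 3.1 and Theorems 4.2 and 4.3 hold on a complete connected Riemannian manifold, provided $G$ is $C^2$ and concave along geodesics.*

**Proof:** Here $h'=2\operatorname{Hess}G(F,F)\le0$, so $\xi$ exists for all $s$ and $h$ is nonincreasing. Let $d$ be the distance from $z(t)$ to $y(t)$. The first variation formula and concavity along a minimizing geodesic give, almost everywhere,

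$$\frac d{dt}\,\frac{d^2}2\le d\,|\dot y|+b\,\big(G(z)-G(y)\big).$$

Applied to a fixed point $y$, this gives $G(\xi(s))\to G^*$. With $\phi=d^2/(2K)$, it shows that the left side of Eq. (7) is at most $G(z)-\frac12(|\dot y|-d/b)^2$. This proves Eq. (4). The remaining arguments use only $h$.

Q.E.D.

The guarantee for the gain is also stable under departures from symmetry. We return to a constant $\Gamma$ and put $F_0=(2\Gamma)^{-1}(\nabla S-\delta\mu)$. Norms and adjoints refer to the inner product of Sec. 6.1.

**Proposition 6.2 Weak asymmetry** *Let $\delta>0$, and do not assume that $\mu$ is a gradient. Suppose that on $X$*

$$DF_0+DF_0^{T}\le0,\qquad\|DF_0-DF_0^T\|\le\theta\delta^2,\qquad\theta<\tfrac14 .$$

*Then the rule (22) earns at least the share $(1-4\theta)^2\rho$ of the optimal gain.*

**Proof:** Let $\delta=1$, and write $\|v\|_2^2=\int_0^\infty e^{-t}|v|^2dt$. Processes with $\|\dot y\|_2=\infty$ have gain $-\infty$. For the others, integration by parts gives

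$$J(y)=\int_0^\infty e^{-t}W_y\,dt-\tfrac12\|\dot y\|_2^2,\qquad W_y(t)=\int_0^t\langle F_0(y),\dot y\rangle .$$

Let $F$ be the projection of $F_0$ onto the tangent cone of $X$. The sum of $-F_0$ and the normal cone is maximal monotone. Hence $\xi'=F(\xi)$ again has a unique solution with $h=|F|^2$ nonincreasing [11, Theorem 3.1]. Since $\langle F_0,F\rangle=h$, the formula for $J$ in Eq. (2) holds, and the rule earns $\rho J^+$.

Put $c=1-4\theta$, $z(t)=\xi(c^{-1}\int_0^tb)$ and $r=y-z$. Define $\Phi$ by

$$W_y-W_z=\int_0^1\langle F_0(z+\tau r),r\rangle\,d\tau+\Phi .$$

By monotonicity the integral is at most $\langle F_0(z),r\rangle\le\langle F(z),r\rangle$. On differentiating $\Phi$, only the antisymmetric part of $DF_0$ remains, and

$$\Phi(0)=0,\qquad|\dot\Phi|\le\tfrac12\theta|r|\,(|\dot y|+|\dot z|).$$

Integration by parts gives $\|r\|_2\le2\|\dot r\|_2$. Therefore

$$\int_0^\infty e^{-t}\Phi\,dt\le2\theta\big(\|\dot y\|_2^2+\|\dot z\|_2^2\big).$$

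Eq. (6) now holds with $F/c$ in place of $F$, and gives $\int e^{-t}\langle F(z),r\rangle\,dt\le\frac c2\|\dot y\|_2^2$. With $P=\int e^{-t}W_z\,dt$ we obtain

$$J(y)\le P+2\theta\|\dot z\|_2^2 .$$

Finally, $\|\dot z\|_2^2\le P/c$ because $b\le1$, and $P\le J^+/c$ because $s\mapsto\int_0^sh$ is concave. Hence $J^*\le(c+2\theta)J^+/c^2\le J^+/c^2$.

Q.E.D.

## 7 Summary and Conclusions

For a concave rent and a quadratic adjustment cost, with an unrestricted rate of adjustment, the curve of steepest ascent from the initial state determines the optimal value within universal factors:

$$\rho J^+\le J^*\le J^+,\qquad I^-\le I^*\le\sqrt2\,I^- .$$

The rules (10) and (12) achieve these guarantees without solving the Hamilton-Jacobi-Bellman equation. No deterministic local strategy guarantees more in all dimensions. The worst case price of knowing the rent only locally is therefore exactly the share $1-\rho$ of the gain, about $8.5$ percent, and exactly the factor $\sqrt2$ in the loss.

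The results do not cover binding restrictions on the harvest rate, strongly asymmetric interaction or nonconcave rents. The best constants in a fixed dimension also remain open.

## References

[1] L. K. Sandal and G. Berge: A simple approach to global optimal feedback solutions: With emphasize on certain management problems in economics. Manuscript, Bergen, June 2001.

[2] V. F. Krotov: Global Methods in Optimal Control Theory. Marcel Dekker, 1996.

[3] R. E. Lucas: Optimal investment policy and the flexible accelerator. International Economic Review, 1967, 8.

[4] R. Rossi, G. Savaré, A. Segatti and U. Stefanelli: Weighted energy-dissipation principle for gradient flows in metric spaces. Journal de Mathématiques Pures et Appliquées, 2019, 127.

[5] C. Gupta, S. Balakrishnan and A. Ramdas: Path length bounds for gradient descent and flow. Journal of Machine Learning Research, 2021, 22. arXiv:1908.01089.

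[6] G. Goel, Y. Lin, H. Sun and A. Wierman: Beyond online balanced descent: An optimal algorithm for smoothed online optimization. Advances in Neural Information Processing Systems, 2019, 32.

[7] C. W. Chan and V. F. Farias: Stochastic depletion problems: Effective myopic policies for a class of dynamic optimization problems. Mathematics of Operations Research, 2009, 34.

[8] M. Zinkevich: Online convex programming and generalized infinitesimal gradient ascent. Proceedings of the 20th International Conference on Machine Learning, 2003.

[9] A. S. Nemirovsky and D. B. Yudin: Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

[10] F. P. Ramsey: A mathematical theory of saving. Economic Journal, 1928, 38.

[11] H. Brezis: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, 1973.

[12] E. Hille: Ordinary Differential Equations in the Complex Domain. Wiley, 1976.
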